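# Covariate Geometry and Minimax Rates for Fair Logistic Bandits with Decision-Specific Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The counterfactual direct, indirect and spurious effects of a decision are population averages, but a bandit learner sees the decision's outcomes only on the individuals who receive it. We ask how the geometry of the population sets the cost of this mismatch. We study the fair logistic bandit of Chen, Tian and Quinn (2026), with an intercept and separate coefficients for each decision, and assume that some effect is not identically zero. The loss is the larger of regret and cancellation-free violation, in the worst case over coefficients and fairness thresholds. The best known bound is of order $T^{2/3}$.

With at least four decisions and affine features of bounded covariates that have a bounded density, we prove that the minimax rate is $T^{4/7}$, up to logarithms. The lower bound holds for every population and every bounded feature map that varies within both protected groups. With two decisions and densities comparable to uniform on a Euclidean ball, the rate for affine features is $T^{4/7}$ in dimension one, $T^{8/15}$ in dimension two, and $\sqrt T$ from dimension three onward. The last rate needs no forced exploration.

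## 1. Introduction

Causal fairness analysis attributes a disparity between groups to direct, indirect and spurious mechanisms (Zhang & Bareinboim, 2018; Plečko & Bareinboim, 2024). Chen et al. (2026) turn these three effects into constraints for a contextual bandit. Their logistic algorithm, DO-LogB, explores uniformly for $T_0$ rounds. It has regret $\tilde O(\sqrt T+T_0)$ and violation $\tilde O(T_0+T/\sqrt{T_0})$, which balance at $T^{2/3}$. They ask whether common feature maps make the exploration phase unnecessary.

We ask a question about the population: *how much do the recipients of a decision reveal about its effect on everyone?* We work with one coefficient vector per decision, the logistic version of the disjoint model of Li et al. (2010). A decision that is useful only on a thin slab of covariates must be extrapolated far outside that slab before its fairness is known. On the other hand, a thinner slab means fewer uses of the decision. Balancing these two facts gives rates strictly between $\sqrt T$ and $T^{2/3}$.

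Our contributions are as follows. All lower bounds assume that some effect is not identically zero.

1. **Upper bound.** If slabs of width $h$ have probability $O(h^\beta)$, then DO-LogB attains $\tilde O(T^{4/(6+\beta)})$ with a shorter exploration phase. For $\beta=1$ and no exploration at all, it has regret $\tilde O(\sqrt T)$ and violation $\tilde O(T^{2/3})$ (Theorem 1).
2. **A lower bound for every population.** With at least four decisions and features that vary within both groups, no learner beats $T^{4/7}$ at the worst thresholds, even under Slater's condition (Theorem 2). No feature map in this class restores the rate $\sqrt T$.
3. **Two decisions.** Here a condition on half-spaces replaces the condition on slabs, and the curvature of the support matters (Theorem 3). We also lower bound the regret–violation trade-off (Theorem 4). This gives the rates on balls and, under a mild condition, the trade-off on cubes.

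**Table 1.** Bounds on the larger of regret and violation, up to logarithms. $K$ is the number of decisions. The corollaries state the full hypotheses.

| Setting | Source | Upper | Lower |
|---|---|---|---|
| Nonsingular feature covariance | Chen et al. (2026) | $T^{2/3}$ | none |
| Per-context effect, worst-case features | Huh et al. (2026) | $T^{2/3}$ | $T^{2/3}$ |
| Affine features, bounded density, $K\ge4$ | Corollary 1 | $T^{4/7}$ | $T^{4/7}$ |
| Degree-$k$ features, bounded density, $K\ge4$ | Corollary 1 | $T^{4k/(6k+1)}$ | $T^{4k/(6k+1)}$ |
| Protected attribute among the features, $K\ge4$ | Corollary 1 | $T^{2/3}$ | $T^{2/3}$ |
| Affine features on a disc, $K=2$ | Corollary 2 | $T^{8/15}$ | $T^{8/15}$ |
| Affine features on a ball of dimension $\ge3$, $K=2$ | Corollary 2 | $\sqrt T$ | $\sqrt T$ |

### 1.1. Related Works

Counterfactually fair bandits were studied by Huang et al. (2022) and, for logistic rewards, by Chen et al. (2025). Besides Chen et al. (2026), the closest work is Huh et al. (2026). They constrain a per-context effect and prove matching $T^{2/3}$ bounds, with feature maps constructed for the lower bound. In our lower bounds the population and the features are given, and only the coefficients and thresholds are chosen. Xue et al. (2026) obtain dimension-dependent minimax rates for a different, Lipschitz, notion of fairness.

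Our upper bounds build on a known principle: anti-concentration keeps adaptively selected design matrices from degenerating. The case $\beta=1$ of our slab condition corresponds to the directional smoothness of Block & Simchowitz (2022). Block et al. (2023) use it to recover the parameters of frequently visited regions in piecewise affine systems. Our half-space condition is a graded form of the covariate diversity of Bastani et al. (2021), who also find that two arms behave differently from several.

Paying for information through poor decisions is the theme of partial monitoring (Bartók et al., 2014). Lattimore (2022) constructs games with every exponent in $[1/2,1]$, and a finite game whose Rustichini regret has exponent $4/7$. Here such exponents arise from ordinary regression models.

**Preliminaries.** We write $\sigma(y)=1/(1+e^{-y})$, $\dot\sigma$ for its derivative, and $y_\pm=\max\{\pm y,0\}$. The $\sigma$-algebra $\mathcal F_t$ contains the first $t$ rounds and the learner's random seed. Constants in $O$, $\lesssim$ and $\asymp$ may depend on the population, the features, $K$ and the parameter bound $S$, but not on $T$. A tilde hides powers of $\log T$.

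## 2. Problem Formulation

### 2.1. Counterfactual Effects

Contexts $X_t=(A_t,W_t,M_t)\in\mathcal X$ are i.i.d. from a known law $P$. Here $W$ is a confounder, $M$ is a mediator, and the protected attribute $A$ takes both values $0$ and $1$ with positive probability. Put $a'=1-a$. After seeing $X_t$, the learner draws $d_t\in[K]$ from a policy $\pi_t=\pi_t(\cdot\mid X_t)$ and receives a Bernoulli reward with mean $\mu_{d_t}(X_t;\theta)$.

**Assumption 1 (Decision-specific model; in force throughout).** The means are
$$\mu_d(x;\theta)=\sigma(\langle\theta_d,\phi(x)\rangle),\qquad \theta=(\theta_1,\dots,\theta_K)\in\Theta=\{\|\theta\|_2\le S\},$$
where $S>0$. The known map $\phi:\mathcal X\to\mathbb R^p$ satisfies $\|\phi\|_2\le1$. The span $\Phi$ of its coordinates contains the constants.

This is the model of Chen et al. (2026) with feature map $f(x,d)=e_d\otimes\phi(x)$ in dimension $n=Kp$.

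Let $P_{jkl}$ be the law of $(j,W,M)$ when $W\sim P(\cdot\mid A=l)$ and $M\sim P(\cdot\mid A=k,W)$. Define
$$\nu_a^{(1)}=P_{a'aa}-P_{aaa},\qquad \nu_a^{(2)}=P_{a'aa}-P_{a'a'a},\qquad \nu_a^{(3)}=P_{a'a'a}-P_{a'a'a'}.$$
The identification formulas of Chen et al. (2026, Section 4) express the direct, indirect and spurious effects of decision $d$ for group $a$ as
$$\Delta^{(i)}_{a,d}(\theta)=\int\mu_d(x;\theta)\,\nu_a^{(i)}(dx),\qquad i=1,2,3.$$
We call the problem **nontrivial** if some effect is not identically zero in $\theta$. Otherwise the constraints below are vacuous.

**Example 1 (Experience as a mediator).** A job platform observes experience $M\in[0,1]$, with density $1\pm(m-\frac12)$ in the two groups. There is no confounder, and $\phi=(1,M)/\sqrt2$. The conditional effect of $A$ given $M$ is zero, as are the direct and spurious effects. A job whose click rate depends on experience still has an indirect effect, of the same magnitude for both groups.

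### 2.2. Regret and Constraint Violations

Given thresholds $c=(c_1,c_2,c_3)\in[0,1]^3$, the fair policies for group $a$ form the set
$$\Pi_a(\theta)=\Big\{\pi:\ \sum_d\pi(d)|\Delta^{(i)}_{a,d}(\theta)|\le c_i,\ i=1,2,3\Big\}.$$
An *instance* is a $\theta\in\Theta$ for which both sets are nonempty. Write
$$\mathrm{reg}_t=\max_{\pi\in\Pi_{A_t}(\theta)}\langle\pi-\pi_t,\mu(X_t;\theta)\rangle,\qquad z_t^{(i)}=\sum_d\pi_t(d)|\Delta^{(i)}_{A_t,d}(\theta)|-c_i.$$
The regret, violation and minimax loss are
$$R(T)=\mathbb E\sum_{t\le T}\mathrm{reg}_t,\qquad V(T)=\max_i\mathbb E\sum_{t\le T}\big(z_t^{(i)}\big)_+,$$
$$\mathfrak M(T)=\sup_c\ \inf_{\text{learner}}\ \sup_{\text{instance}}\ \max\{R(T),V(T)\}.$$
Like Huh et al. (2026), we do not let slack in one round cancel unfairness in another. Chen et al. (2026) use the *signed* violation, which omits the positive part. Our upper bounds also apply to it, and Theorem 4 gives a lower bound for it.

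## 3. Many Decisions: Thin Slabs

**Assumption 2 (Slabs).** There are $\beta\in(0,1]$ and $C_0>0$ such that $P(|\langle v,\phi(X)\rangle|\le h)\le C_0h^\beta$ for all unit vectors $v$ and all $h>0$.

Affine features of bounded covariates with a bounded density satisfy this with $\beta=1$. It fails when $A$ itself is a feature, a case treated in Corollary 1(ii).

### 3.1. Online Learning Algorithm

Let $f_t=f(X_t,d_t)$. We use the following confidence set.

**Proposition 1 (Zhang et al., 2025, Theorem 1; see Chen et al., 2026, Proposition 5).** Let $\eta=1+S$ and $\lambda=2\max\{7n\eta,3\eta S,1\}$. Online mirror descent produces $\mathcal F_{t-1}$-measurable estimates $\hat\theta_t\in\Theta$ with the following property. Put
$$H_t=\lambda I+\sum_{s<t}\dot\sigma(\langle f_s,\hat\theta_{s+1}\rangle)f_sf_s^\top,\qquad \gamma_t^2=4\lambda S^2+2\eta\log T+6n\eta^2\log(2+2t/\lambda).$$
With probability at least $1-1/T$, for all $t$,
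$$\theta\in\mathcal C_t:=\{\theta'\in\Theta:\|\theta'-\hat\theta_t\|_{H_t}\le\gamma_t\}.$$

The bonus and the estimated fair set of Chen et al. (2026) are
$$\xi_t(a,d)=\frac{\gamma_t}4\int\|f(x,d)\|_{H_t^{-1}}\,(P_{aaa}+P_{a'aa}+P_{a'a'a}+P_{a'a'a'})(dx),$$
$$\hat\Pi_{t,a}=\Big\{\pi:\ \sum_d\pi(d)\big(|\Delta^{(i)}_{a,d}(\hat\theta_t)|-\xi_t(a,d)\big)\le c_i,\ i=1,2,3\Big\}.$$
If this set is empty, we replace it by the simplex.

**Algorithm 1 (DO-LogB; Chen et al., 2026).**

1. For $t\le T_0$, play uniformly.
2. For $t>T_0$, play a $\pi_t\in\hat\Pi_{t,A_t}$ that maximizes $\sum_d\pi(d)\max_{\theta'\in\mathcal C_t}\mu_d(X_t;\theta')$.

### 3.2. Regret and Constraint Violations Bounds

The bounds are expressed through
$$\Psi_\beta(T,B)=T^{\frac2{2+\beta}}B^{-\frac{2-\beta}{4+2\beta}}.$$
Note that $\Psi_1(T,B)=T^{2/3}B^{-1/6}$ and $\Psi_2(T,B)=\sqrt T$. The equation $\Psi_\beta(T,B)=B$ is solved by $B=T^{4/(6+\beta)}$.

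The next proposition accounts for the information gathered after exploration ends. Let $\mathbb E_X$ average over a fresh context with the history fixed, and put $q_{t,d}=\mathbb E_X\pi_t(d\mid X)$.

**Proposition 2.** Suppose a learner plays uniformly for $T_0$ rounds and inside $\hat\Pi_{t,A_t}$ afterwards. Suppose also that, for some $\beta\in(0,2]$ and $\kappa_0>0$,
$$\mathbb E_X\big[\pi_t(d\mid X)\phi(X)\phi(X)^\top\big]\succeq\kappa_0\,q_{t,d}^{1+2/\beta}I\qquad\text{for all }t,d.\tag{1}$$
Then $V(T)=O\big(T_0+\Psi_\beta(T,1+T_0)\log^2T\big)$.

Under Assumption 2, every policy satisfies (1).

**Theorem 1.** Under Assumption 2, for all thresholds, all instances and all $0\le T_0\le T$, Algorithm 1 satisfies
$$R(T)\le T_0+O(\sqrt T\log T),\qquad V(T)=O\big(T_0+\Psi_\beta(T,1+T_0)\log^2T\big).$$
In particular, $\mathfrak M(T)=\tilde O(T^{4/(6+\beta)})$.

**Theorem 2.** Let $K\ge4$.

(a) If the problem is nontrivial and $\phi(X)$ is not almost surely constant within either group, then $\mathfrak M(T)\gtrsim T^{4/7}$.

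(b) Let $\beta\in[0,1]$. Suppose there are $U\in\Phi$ and an effect $i$ such that, for both groups $a$, $\int U\,d\nu_a^{(i)}\ne0$ and $P(|U|\le h\mid A=a)\gtrsim h^\beta$ as $h\downarrow0$. Then $\mathfrak M(T)\gtrsim T^{4/(6+\beta)}$.

Both bounds hold for all large $T$, with thresholds independent of $T$, on instances whose Slater margin is bounded away from zero.

**Corollary 1.** Let $K\ge4$.

(i) Let $Z=(W,M)$ range over a bounded subset of $\mathbb R^r$ and have a bounded density. Let $\phi$ be a basis of the polynomials in $Z$ of degree at most $k$. If $k\ge2$, assume also that $0<P(A=1\mid Z)<1$ almost surely. If the problem is nontrivial, then
$$\mathfrak M(T)=\tilde\Theta\big(T^{4k/(6k+1)}\big).$$

(ii) If $A\in\Phi$ and $\mathbb E\,\phi\phi^\top$ is nonsingular, then $\mathfrak M(T)=\tilde\Theta(T^{2/3})$.

**Remark 1 (Intuition for $4/7$).** A decision used on a slab of width $h$ is played about $hT$ times. These plays give information $h^3T$ about its slope across the slab, and a regret budget $B$ buys information $B$. The violation is then about $hT/\sqrt{B+h^3T}$. Its maximum over $h$ is of order $T^{2/3}B^{-1/6}$.

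The difficulty in the lower bound is that the learner must have no cheap way to keep a safety margin. We make the uncertain decision the low-effect partner of a lucrative but unfair decision, so that slack costs reward at a constant rate. Two further decisions, mirror images of each other, confine the uncertain one to the slab.

## 4. Two Decisions: Caps

With two decisions, the better one changes across a hyperplane. A rarely used decision then occupies a cap at the edge of the population. When the boundary is curved, a cap is wider than a flat slab of the same mass.

**Assumption 3 (Caps).** There are $\beta\in(0,2]$ and $\kappa_0>0$ such that
$$\mathbb E[\mathbf 1_Q\,\phi\phi^\top]\succeq\kappa_0P(Q)^{1+2/\beta}I$$
for every set $Q=\{A=a,\,U\ge0\}$ or $Q=\{A=a,\,U>0\}$ with $U\in\Phi$.

### 4.1. Online Learning Algorithm

The decision regions of Algorithm 1 need not be half-spaces, because its optimistic parameter varies with the context. We instead choose one optimistic model per group, as in optimistic reinforcement learning (Jaksch et al., 2010).

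**Algorithm 2 (Group-level optimism, $K=2$).**

1. For $t\le T_0$, play uniformly.
2. For $t>T_0$ and each $a$, compute from the history
$$\tilde\theta_{t,a}\in\arg\max_{\theta'\in\mathcal C_t}\ \mathbb E_X\Big[\max_{\pi\in\hat\Pi_{t,a}}\langle\pi,\mu(X;\theta')\rangle\ \Big|\ A=a\Big].$$
3. Play the $\pi_t\in\hat\Pi_{t,A_t}$ that maximizes $\langle\pi,\mu(X_t;\tilde\theta_{t,A_t})\rangle$, breaking ties in favor of decision 1.

Step 2 is nonconvex, and we make no claim about its running time.

### 4.2. Regret and Constraint Violations Bounds

**Theorem 3.** Let $K=2$. Under Assumption 3, Algorithm 2 satisfies the bounds of Theorem 1, now with $\beta\in(0,2]$.

**Theorem 4.** Let $K\ge2$ and $\beta\in(0,2)$. Suppose $U\in\Phi$ takes values in $[0,1]$, and $P(U\le h\mid A=a)\asymp h^\beta$ as $h\downarrow0$ for both groups. Suppose the image of some $\nu_a^{(i)}$ under $U$ is nonzero. Then there are thresholds and a constant $\kappa>0$ such that, for $1\le B\le\kappa T$, every learner with $R(T)\le B$ on all instances has
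$$V(T)\gtrsim\Psi_\beta(T,B)$$
on some instance. If $|\Delta^{(i)}_{0,d}|\equiv|\Delta^{(i)}_{1,d}|$, the same holds for the signed violation.

**Corollary 2.** Let $\phi$ be a basis of the affine functions of $Z=(W,M)\in\mathcal Z\subset\mathbb R^r$. Suppose the density of $Z$ in each group lies between two positive constants on $\mathcal Z$.

(i) If $\mathcal Z$ is the unit ball, $K=2$ and the problem is nontrivial, then
$$\mathfrak M(T)=\tilde\Theta\big(T^{\max\{8/(13+r),\,1/2\}}\big).$$
For $r\ge3$, Algorithm 2 attains this rate with $T_0=0$.

(ii) Let $\mathcal Z=[0,1]^r$ and $K\ge2$, and suppose some $\nu_a^{(i)}$ has a nonzero marginal on some coordinate of $Z$. For $\sqrt T\log^2T\le B\le T^{4/7}$, the least worst-case violation compatible with worst-case regret $B$ is $\tilde\Theta(T^{2/3}B^{-1/6})$. Algorithm 1 attains it.

**Remark 2.** In Example 1, the optimal violation at regret $\tilde O(\sqrt T)$ is therefore $\tilde\Theta(T^{7/12})$, for the signed violation as well. The earlier guarantee at this regret was $\tilde O(T^{3/4})$.

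## 5. Conclusion

With decision-specific coefficients, the cost of counterfactual constraints depends on how much of the population fits into a thin region. On a three-dimensional ball with affine features, the rate is $\sqrt T$ for two decisions and $T^{4/7}$ for four. Our results concern the dependence on $T$ at worst-case thresholds. They do not settle three decisions on curved supports, the optimal dependence on $K$ and $p$, or whether Theorem 2 extends to the signed violation.

## A. Proof for Section 3

### A.1. Upper Bounds

**Proof of Proposition 2.**

*Part (i): eigenvalues.* Let
$$G_{t,d}=\sum_{s<t}\mathbf 1\{d_s=d\}\phi(X_s)\phi(X_s)^\top,\qquad \Sigma_{t,d}=\sum_{s<t}q_{s,d}^{1+2/\beta}.$$
Fix $d$ and a unit vector $v$, and put $y_s=\mathbf 1\{d_s=d\}\langle v,\phi(X_s)\rangle^2\in[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process
$$\exp\Big(\sum_{s<t}\big(\tfrac12\mathbb E[y_s\mid\mathcal F_{s-1}]-y_s\big)\Big)$$
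is a supermartingale. By Ville's inequality and (1), with probability at least $1-\delta$,
$$v^\top G_{t,d}v\ge\tfrac{\kappa_0}2\Sigma_{t,d}-\log(1/\delta)\qquad\text{for all }t.$$
Take a union bound over $d$ and over a $1/T$-net of the sphere with at most $(3T)^p$ points. Moving $v$ to the net changes $v^\top G_{t,d}v$ by at most 2. So, with probability at least $1-1/T$,
$$\lambda_{\min}(G_{t,d})\ge\tfrac{\kappa_0}2\Sigma_{t,d}-O(\log T)\qquad\text{for all }t\le T,\ d\in[K].$$

The matrix $H_t$ is block diagonal, and its $d$-th block dominates $I+\dot\sigma(S)G_{t,d}$. The least eigenvalue of this block is therefore $\gtrsim(1+\Sigma_{t,d})/\log T$. Since $\gamma_t=O(\sqrt{\log T})$,
$$\xi_t(a,d)\lesssim(1+\Sigma_{t,d})^{-1/2}\log T.\tag{2}$$

*Part (ii): information from use.* Put
$$B=1+T_0,\qquad N_{t,d}=\sum_{s<t}q_{s,d},\qquad N_*=B^{\beta/(2+\beta)}T^{2/(2+\beta)}.$$
For $t>T_0$, the uniform rounds give $1+\Sigma_{t,d}\gtrsim B$. Jensen's inequality gives
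$$\Sigma_{t,d}\ge N_{t,d}^{1+2/\beta}T^{-2/\beta}=B\,(N_{t,d}/N_*)^{1+2/\beta}.$$
Because $1+2/\beta\ge2$, inequality (2) yields
$$\xi_t(a,d)\lesssim B^{-1/2}\psi(N_{t,d})\log T,\qquad\text{where }\psi(N)=\min\{1,N_*/N\}.\tag{3}$$
The function $\psi$ is nonincreasing and $q_{t,d}\le1$. Hence, on every sample path,
$$\sum_tq_{t,d}\psi(N_{t,d})\le1+\sum_tq_{t,d}\psi(N_{t+1,d})\le1+\int_0^T\psi\le1+N_*(1+\log T).\tag{4}$$

*Part (iii): violation.* Suppose $\theta\in\mathcal C_t$. Then $\dot\sigma\le\frac14$ and Cauchy–Schwarz give
$$|\Delta^{(i)}_{a,d}(\hat\theta_t)-\Delta^{(i)}_{a,d}(\theta)|\le\xi_t(a,d).$$
Consequently $\Pi_a(\theta)\subseteq\hat\Pi_{t,a}$, and for $t>T_0$,
$$\big(z_t^{(i)}\big)_+\le2\sum_d\pi_t(d\mid X_t)\,\xi_t(A_t,d).$$
Insert (3) and take expectations. The two failure events contribute at most 2 in total. Since $N_{t,d}$ is $\mathcal F_{t-1}$-measurable, we may replace $\pi_t(d\mid X_t)$ by $q_{t,d}$ and apply (4). This gives
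$$V(T)\le T_0+2+O(N_*B^{-1/2}\log^2T),$$
and $N_*B^{-1/2}=\Psi_\beta(T,B)$. ∎

**Proof of Theorem 1.** Let $q=q_{t,d}>0$ and $h=(q/2C_0)^{1/\beta}$. For every unit vector $v$, Assumption 2 gives
$$\mathbb E_X\big[\pi_t(d\mid X)\langle v,\phi\rangle^2\big]\ge h^2(q-C_0h^\beta)=\tfrac q2\,(q/2C_0)^{2/\beta}.$$
This is (1), so Proposition 2 bounds the violation.

The regret bound is the usual optimism argument. If $t>T_0$ and $\theta\in\mathcal C_t$, the best fair policy lies in $\hat\Pi_{t,A_t}$. Therefore
$$\mathrm{reg}_t\le\frac{\gamma_t}2\sum_d\pi_t(d)\|f(X_t,d)\|_{H_t^{-1}}.\tag{5}$$
The right side has expectation $\frac{\gamma_t}2\mathbb E\|f_t\|_{H_t^{-1}}$. We have $H_t\succeq\dot\sigma(S)(I+\sum_{s<t}f_sf_s^\top)$. Lemma 2 and Cauchy–Schwarz then give $R(T)\le T_0+1+O(\sqrt T\log T)$. ∎

### A.2. The Four-Decision Construction

Fix an effect $i$ and write $\nu_a=\nu_a^{(i)}$. For $U\in\Phi$, define
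$$F_a(b,s)=\int\sigma(b+sU)\,d\nu_a.$$
These functions are real analytic on $\mathbb R^2$. Since $\nu_a$ has total mass zero and $\sigma(-y)=1-\sigma(y)$,
$$F_a(b,0)=0,\qquad F_a(-b,-s)=-F_a(b,s).\tag{6}$$

Suppose $F_0$ and $F_1$ are not both identically zero. Consider the nonempty open set of $(b,s)$ such that $s>0$, $b>s\sup|U|$, and $b+sU$ has a coefficient vector of norm less than $S/2$. By analyticity, we can choose $(b_{\mathsf H},s_{\mathsf H})$ in this set, and a set $\mathcal G$ of *constrained groups*, as follows.

- If $F_0^2\equiv F_1^2$, choose a point where $F_0\ne0$, and put $\mathcal G=\{0,1\}$.
- Otherwise, choose a point where $F_0^2\ne F_1^2$. Let $\mathcal G$ consist of the group with the larger value there.

Put $\mu_{\mathsf H}=\sigma(b_{\mathsf H}+s_{\mathsf H}U)$. Shifting $U$ or multiplying it by a positive number does not change the family $\{\sigma(b+sU)\}$. We keep the same $\mu_{\mathsf H}$ and $\mathcal G$ after such a change.

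**Proposition 3.** Let $K\ge4$, $\beta\in[0,1]$ and $|U|\le1$, with $\mu_{\mathsf H}$ and $\mathcal G$ as above. Suppose that:

- **(H1)** $P(A\in\mathcal G,\ |U|\le h)\gtrsim h^\beta$ as $h\downarrow0$.
- **(H2)** $\int U^j\,d\nu_a\ne0$ for some odd $j$ and some $a\in\mathcal G$.

Then $\mathfrak M(T)\gtrsim T^{4/(6+\beta)}$, with fixed thresholds and a Slater margin bounded away from zero.

**Proof.** Parts (i) and (ii) build an instance. Part (iii) lower bounds the loss in one round, and Part (iv) compares the instance with a nearby one. We regard all means as functions of the value $u$ of $U$.

*Part (i): the decisions.* Take $a$ from (H2), and put $F=F_a$ and $g_{\mathsf H}=|F(b_{\mathsf H},s_{\mathsf H})|>0$. Fix $c_i\in(g_{\mathsf H}/2,g_{\mathsf H})$. If $a'\notin\mathcal G$, also require $c_i>|F_{a'}(b_{\mathsf H},s_{\mathsf H})|$. Set the other two thresholds to 1, which makes them vacuous. Choose $\zeta>0$ such that $\mu_{\mathsf H}\ge\frac12+2\zeta$ on the closure of the range of $U$. By (H1), this closure contains 0.

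The function $\sigma(y)-\frac12=\frac12\tanh(y/2)$ is odd, and all its odd Taylor coefficients are nonzero. Let $j$ be the least odd index in (H2). Then $F(0,s)=\Gamma s^j+O(s^{j+1})$ with $\Gamma\ne0$. Changing the sign of $F$ if needed, assume $\Gamma>0$.

By (6) and smoothness,
$$F(b,y)=F(0,y)+O(|by|),\qquad \partial_yF(b,y)=\partial_yF(0,y)+O(|b|).$$
Put $g(b,y)=|F(b,-y)|$. As $s\downarrow0$, uniformly over $|b|\le s^j$ and $y\in[s/2,s]$,
$$g(b,y)=\Gamma y^j(1+O(s)),\qquad \partial_yg(b,y)=j\Gamma y^{j-1}(1+O(s)).\tag{7}$$

Fix $\tau\in(\frac12,1)$ with $\Gamma(1-\tau^j)\max\{1,s_{\mathsf H}\}\le g_{\mathsf H}/10$. For $b\in[-s^j,0]$, use the following decisions. Any further decisions copy decision $+$.

| Decision | Mean | Magnitude of effect $i$ for groups in $\mathcal G$ |
|---|---|---|
| $\mathsf H$ | $\mu_{\mathsf H}(u)$ | $g_{\mathsf H}$ |
| $+$ and $-$ | $\sigma(\pm su)$ | $g_0=g(0,s)$ |
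| $\mathsf L$ | $\mu_{\mathsf L}(u)=\sigma(b-\tau su)$ | $g_{\mathsf L}=g(b,\tau s)$ |

By (7),
$$\rho:=\frac{g_0-g_{\mathsf L}}{g_{\mathsf H}-g_0}=\frac{\Gamma(1-\tau^j)}{g_{\mathsf H}}\,s^j(1+O(s)).$$
We can therefore fix $s\le\min\{2\zeta,g_{\mathsf H}/2\}$, independently of $T$, so that for all $b\in[-s^j,0]$ and $y\in[\tau s,s]$,
$$0<\rho\max\{1,s_{\mathsf H}\}\le s^j/8,\qquad \partial_yg(b,y)\ge\kappa_1>0,\qquad \kappa_2:=s\big(\dot\sigma(s)-\tau/4\big)>0.\tag{8}$$
We also take $s$ small enough that $\|\theta\|_2\le S$ whenever $\mathsf L$ has logit $b-yU$ with $b$ and $y$ in these ranges.

Every decision other than $\mathsf H$ then has mean at most $\frac12+\zeta$. Its mean varies by at most $s/2$, so all its effects have magnitude at most $s/2\le g_{\mathsf H}/4$. This gives the Slater margin.

*Part (ii): confining $\mathsf L$ to a slab.* Define
$$\alpha(u)=\mu_{\mathsf L}(u)+\rho\,\mu_{\mathsf H}(u)-(1+\rho)\,\sigma(s|u|).$$
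The value $\alpha(0)=\sigma(b)-\frac12+\rho\,(\mu_{\mathsf H}(0)-\frac12)$ is continuous in $b$ and positive at $b=0$. At $b=-s^j$ it is at most $-\dot\sigma(1)s^j+s^j/16<0$. Put $h=T^{-1/(6+\beta)}$. For large $T$, choose $b$ with $\alpha(0)=h$. This defines instance 0.

For $u\in[0,1]$, the first term of $\alpha$ is at most its value at 0, and the second has risen by at most $\rho s_{\mathsf H}u/4\le\tau su/4$. For $u\in[-1,0]$, the second term is at most its value at 0, and the first has risen by at most $\tau s|u|/4$. In both cases the third term has fallen by at least $\dot\sigma(s)s|u|$. Also, $\alpha$ is 1-Lipschitz by (8). Thus
$$h-|u|\le\alpha(u)\le h-\kappa_2|u|.\tag{9}$$

*Part (iii): the loss in one round.* Write $p_t=\pi_t(\mathsf L)$, and let $\mathrm{reg}_t$ and $z_t=z_t^{(i)}$ always be computed under instance 0. Define
$$\ell_t=\mathrm{reg}_t+(z_t)_+/g_{\mathsf H}.$$

If $A_t\notin\mathcal G$, every decision is fair and $\mathsf H$ is the best one. Hence $\ell_t\ge\zeta p_t$.

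Now let $A_t\in\mathcal G$ and $u=U(X_t)$. Put
$$\omega=\frac{\mu_{\mathsf H}(u)-\sigma(s|u|)}{g_{\mathsf H}-g_0}\in[\zeta,\,1/g_{\mathsf H}].$$
Each decision $d$, with effect magnitude $g_d$, satisfies
$$\mu_d(u)\le\sigma(s|u|)+\omega\,(g_d-g_0)+\alpha(u)\mathbf 1\{d=\mathsf L\}.$$
Equality holds for $\mathsf H$, for $\mathsf L$, and for the better of $+$ and $-$.

Consider two fair policies that meet the threshold exactly. The first mixes $\mathsf H$ with the better of $+$ and $-$. The second mixes $\mathsf H$ with $\mathsf L$ and gives $\mathsf L$ the weight
$$q=\frac{g_{\mathsf H}-c_i}{g_{\mathsf H}-g_{\mathsf L}}\ge q_0:=1-\frac{c_i}{g_{\mathsf H}}>0.$$
Comparing $\pi_t$ with the better of these two policies gives
$$\mathrm{reg}_t\ge q\,\alpha(u)_+-p_t\,\alpha(u)-\omega z_t.$$
Since every $g_d\le g_{\mathsf H}$, we have $z_t\le(g_{\mathsf H}-g_{\mathsf L})(q-p_t)$. It follows that $(p_t-q)_+\le2(z_t)_-/g_{\mathsf H}$. For large $T$ we also have $\alpha_+\le h\le\zeta g_{\mathsf H}/4$. Combining these bounds,
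$$\ell_t\ge\alpha(u)_+\,(q-p_t)_++\alpha(u)_-\,p_t+\tfrac\zeta2\,(z_t)_-.\tag{10}$$
In particular, $\ell_t\ge0$ in every round.

*Part (iv): change of measure.* Instance 1 changes the logit of $\mathsf L$ to $b-(\tau s+\epsilon)U$. Here $\epsilon=\kappa_3h^2$, with a small constant $\kappa_3$ chosen below. Fix a learner, and let $\mathcal L$ be the largest of its regrets and violations on the two instances. Then
$$J:=\mathbb E_0\sum_t\ell_t\le(1+1/g_{\mathsf H})\,\mathcal L.$$
We must show that $\mathcal L\gtrsim h^{-4}=T^{4/(6+\beta)}$, so we may assume $J\le h^{-4}$.

Define two nested slabs,
$$\mathcal N_0=\{A\in\mathcal G,\ |U|\le h/2\}\ \subseteq\ \mathcal N=\{A\in\mathcal G,\ |U|\le2h/\kappa_2\}.$$
By (H1), $P(\mathcal N_0)\ge m$ for some $m\asymp h^\beta$. Put $N=q_0mT/4\asymp h^{-6}$. Let $T_*$ be the first time that the running sum of $p_t\mathbf 1\{X_t\in\mathcal N\}$ reaches $N$, or $T$ if it never does. Consider the $\mathcal F_{T_*}$-measurable event
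$$E=\Big\{\sum_{t\le T_*}p_t\mathbf 1\{X_t\in\mathcal N\}\ge N,\quad \sum_{t\le T_*}\ell_t\le8J\Big\}.$$

By the Markov and Chernoff inequalities, for large $T$ the following two statements hold together with $\mathbb P_0$-probability at least $3/4$: $\sum_{t\le T}\ell_t\le8J$, and at least $mT/2$ contexts fall in $\mathcal N_0$. On $\mathcal N_0$ we have $\alpha\ge h/2$ by (9). When both statements hold, (10) therefore gives
$$\sum_{t\le T}p_t\mathbf 1\{X_t\in\mathcal N_0\}\ge2N-16J/h\ge N,$$
where the last step uses $J/h\le h^{-5}=o(N)$. Thus $\mathbb P_0(E)\ge3/4$.

Next we bound the information. If $A_t\in\mathcal G$ and $X_t\notin\mathcal N$, then $\alpha_-\ge\kappa_2|U(X_t)|/2$ by (9). If $A_t\notin\mathcal G$, then $\ell_t\ge\zeta p_t$. So $p_tU(X_t)^2\lesssim\ell_t$ whenever $X_t\notin\mathcal N$, and
$$\mathbb E_0\sum_{t\le T_*}p_tU(X_t)^2\le(2h/\kappa_2)^2(N+1)+O(J)=O(h^{-4}).$$
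The constant does not depend on the learner. For small $\kappa_3$, Lemma 1 gives $\mathbb P_1(E)\ge1/2$.

Under instance 1, the excess in a round with $A_t\in\mathcal G$ is at least $z_t+\kappa_1\epsilon p_t$, by (8). Sum this over the rounds $t\le T_*$ with $X_t\in\mathcal N$, and bound $(z_t)_-$ by (10). On $E$, the total positive excess is at least $\kappa_1\epsilon N-16J/\zeta$. Therefore
$$2\mathcal L+16J/\zeta\ge\kappa_1\epsilon N\asymp h^{-4}.$$
Since $J\lesssim\mathcal L$, the claim follows. ∎

### A.3. Lower Bounds for a Given Population

**Proof of Theorem 2.** Part (b) is Proposition 3 after rescaling $U$.

For part (a), fix an effect that is not identically zero for some group. The vectors $v$ for which $\sigma(\langle v,\phi\rangle)$ has a nonzero effect form a nonempty open set. For each group, the vectors $v$ for which $\langle v,\phi\rangle$ is almost surely constant form a proper subspace. Choose $v$ in the open set and outside both subspaces. Put $U_0=\langle v,\phi\rangle$, and construct $\mu_{\mathsf H}$ and $\mathcal G$ from $U_0$.

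Take $a\in\mathcal G$ and put $m_j=\int U_0^j\,d\nu_a$, so that $m_0=0$. Since $F_a\not\equiv0$, the Weierstrass theorem shows that there is a least $j\ge1$ with $m_j\ne0$. For any $u_0$,
$$\int(U_0-u_0)^j\,d\nu_a=m_j,\qquad \int(U_0-u_0)^{j+1}\,d\nu_a=m_{j+1}-(j+1)u_0m_j.$$
One of these exponents is odd. So $U_0-u_0$ satisfies (H2) for all but at most one value of $u_0$.

The measure $P(A\in\mathcal G,\,U_0\in\cdot)$ is not a point mass. By Lemma 3, it has at least two points of positive lower density. At each of them, (H1) holds with $\beta=1$. Choose one at which (H2) also holds, rescale, and apply Proposition 3. ∎

**Proof of Corollary 1.** (i) Lemma 4, the density bound and equivalence of norms give Assumption 2 with $\beta=1/k$. Theorem 1 gives the upper bound. For $k=1$, Theorem 2(a) gives the lower bound.

Let $k\ge2$. By nontriviality, for some effect and group the image of $\nu_a$ under $Z$ is nonzero. By uniqueness of Fourier transforms, so is its image under some linear form $U_0=\langle v,Z\rangle$. Call a group *active* if the image of its $\nu_a$ under $U_0$ is nonzero. For a large odd $j$ and each active group, the polynomial
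$$u_0\mapsto\int(U_0-u_0)^{kj}\,d\nu_a$$
is not identically zero.

The laws of $U_0$ in the two groups are atomless and mutually absolutely continuous. By Lemma 3, we can choose $u_0$ that avoids the finitely many roots and has positive lower density in both groups. Take $U$ to be a positive multiple of $(U_0-u_0)^k$. Then (H1) holds with $\beta=1/k$. An inactive group has $F_a\equiv0$ and cannot belong to $\mathcal G$, so (H2) holds too. Apply Proposition 3.

(ii) Take $U=A$ and the direct effect. Then $F_0(b,s)=\sigma(b+s)-\sigma(b)=-F_1(b,s)$, so $\mathcal G=\{0,1\}$. Conditions (H1) and (H2) hold with $\beta=0$ and $j=1$, which gives the lower bound.

The upper bound is that of Chen et al. (2026), and it holds for our violation as well. Apply Part (i) of the proof of Proposition 2 to the uniform rounds alone. This gives $\xi_t\lesssim(1+T_0)^{-1/2}\log T$ for $t>T_0$. Now use Part (iii) and the regret bound with $T_0=\lceil T^{2/3}\rceil$. ∎

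## B. Proof for Section 4

**Proof of Theorem 3.** Let $t>T_0$. On the $\mathcal F_{t-1}$-measurable event $\theta\in\mathcal C_t$, we have $\Pi_a(\theta)\subseteq\hat\Pi_{t,a}$. Step 2 then gives
$$\mathbb E[\mathrm{reg}_t\mid\mathcal F_{t-1},A_t]\le\mathbb E\big[\langle\pi_t,\ \mu(X_t;\tilde\theta_{t,A_t})-\mu(X_t;\theta)\rangle\ \big|\ \mathcal F_{t-1},A_t\big].$$
So (5) holds in conditional expectation, and the regret bound follows as before.

Each set $\hat\Pi_{t,a}$ is an interval of values of $\pi(1)$. Step 3 plays its upper endpoint on a closed half-space and its lower endpoint on the complement. Hence, for each $d$,
$$\pi_t(d\mid\cdot)=\sum_{l=1}^4w_l\mathbf 1_{Q_l},\qquad w_l\in[0,1],$$
where the $Q_l$ are the two whole groups and one half-space within each. All four sets are covered by Assumption 3. The uniform policy has this form too.

Some $l$ satisfies $w_lP(Q_l)\ge q_{t,d}/4$. Since $w_l\le1$,
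$$\mathbb E_X[\pi_t(d\mid X)\phi\phi^\top]\succeq\kappa_0w_lP(Q_l)^{1+2/\beta}I\succeq\kappa_0(q_{t,d}/4)^{1+2/\beta}I.$$
Proposition 2 now bounds the violation. ∎

**Proof of Theorem 4.**

*Part (i): the instances.* Call a group *active* if the image of $\nu_a=\nu_a^{(i)}$ under $U$ is nonzero. Each active group has a nonzero odd moment. Indeed, polynomials in $u^2$ are dense in $C[0,1]$, so an image with no nonzero odd moment is concentrated at 0. Having total mass zero, it then vanishes.

Put $G_a(s,h)=|\int\sigma(s(U-h))\,d\nu_a|$, which is zero for an inactive group. Choose $s_0>0$ so small that $G_a(\cdot,0)$ is positive and has positive derivative on $(0,3s_0]$ for every active group. Also take it small enough that all instances below lie in $\Theta$. Set $c_i=\max_aG_a(s_0,0)$, and set the other thresholds to 1.

By continuity, there is $\kappa_1>0$ such that the following hold for all small $h$.

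- For each active group, $\partial_sG_a(s,h)\ge\kappa_1$ on $[s_0/2,3s_0]$.
- Some $s\in(s_0/2,2s_0)$ satisfies $\max_aG_a(s,h)=c_i$. Let $a_*$ attain this maximum.

Take $h=(B/T)^{1/(2+\beta)}$, which is as small as needed when $\kappa$ is small. In instance 0, decision 1 has logit $s(h-U)$ and all other decisions have logit $s(U-h)$. By (6), every policy is fair. Instance 1 changes the logit of decision 1 to $(s+\epsilon)(h-U)$, where $\epsilon=\kappa_3/\sqrt B$ and $\kappa_3\le s_0$. Decision 2 remains fair.

*Part (ii): change of measure.* In instance 0, choosing a worse decision costs $\gtrsim|U-h|$. Writing $U_t=U(X_t)$, we get
$$\mathbb E_0\sum_t\pi_t(1)(U_t-h)^2\le Th^2P(U\le h)+O(B)=O(B).$$
So Lemma 1 applies at time $T$ if $\kappa_3$ is small.

Let $Q=\{A=a_*,\,U\le h/2\}$ and $N=TP(Q)\asymp B/h^2$. The regret bound gives, for small $h$,
$$\mathbb E_0\sum_t\mathbf 1\{X_t\in Q\}(1-\pi_t(1))=O(B/h)\le N/32.$$
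Moreover, $N\gtrsim h^{-2}$ is large. By the Markov and Chernoff inequalities, the event
$$\sum_t\mathbf 1\{X_t\in Q\}\,\pi_t(1)\ge N/4$$
has $\mathbb P_0$-probability at least $3/4$. By Lemma 1, it has $\mathbb P_1$-probability at least $1/2$.

In instance 1, $z_t^{(i)}\ge\kappa_1\epsilon\,\pi_t(1)$ whenever $A_t=a_*$. Therefore
$$V(T)\ge\kappa_1\epsilon N/8\asymp\sqrt B/h^2=\Psi_\beta(T,B).$$
If the effect has the same magnitude in both groups, then $z_t^{(i)}\ge0$ in every round of instance 1. The bound then holds without the positive part. ∎

**Proof of Corollary 2.** (i) A half-space cuts from the ball either a null set or a cap of height $h\in(0,2]$. The cap is convex, has volume $\asymp h^{(r+1)/2}$, and contains a ball of radius $h/2$, centered at some point $x_0$.

Let $U=\langle v,\phi\rangle$ with $\|v\|_2=1$, regarded as an affine function of $Z$. Its largest absolute value $U_{\max}$ on the cap satisfies
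$$U_{\max}\ge|U(x_0)|+\tfrac h2\|\nabla U\|_2\gtrsim h.$$
Shrink the cap by a factor of 4 about a point where $|U|=U_{\max}$. The smaller copy lies in the cap, has $4^{-r}$ of its volume, and satisfies $|U|\ge U_{\max}/2$ throughout. For the corresponding set $Q$ in either group,
$$\mathbb E[\mathbf 1_QU^2]\gtrsim P(Q)\,h^2\gtrsim P(Q)^{1+4/(r+1)}.$$
So Assumption 3 holds with $\beta=\min\{(r+1)/2,\,2\}$, and Theorem 3 gives the upper bound. When $\beta=2$, take $T_0=0$.

By nontriviality and uniqueness of Fourier transforms, some $\nu_a^{(i)}$ has a nonzero image under $U=(1-\langle v,Z\rangle)/2$ for some unit vector $v$. For $r\le2$, apply Theorem 4 with $\beta=(r+1)/2$ and $B=T^{8/(13+r)}$. For $r\ge3$, note that decisions with constant means have zero effects. The classical $\Omega(\sqrt T)$ bound for two Bernoulli arms with means near $\frac12$ therefore applies (Lattimore & Szepesvári, 2020).

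(ii) Apply Theorem 4 with $\beta=1$ and $U$ equal to the given coordinate. For the upper bound, apply Theorem 1 with $T_0=\lfloor B/2\rfloor$. Its regret is at most $B$ for large $T$, and $B\le\Psi_1(T,B)$ in the stated range. ∎

## C. Technical Lemmas

**Lemma 1 (Change of measure).** Suppose two instances differ only in the logit of decision $d$, by a function $D(x)$. Let $T_*\le T$ be a stopping time with
$$\mathbb E_0\sum_{t\le T_*}\pi_t(d)D(X_t)^2\le1.$$
Then $|\mathbb P_0(E)-\mathbb P_1(E)|\le1/4$ for every $E\in\mathcal F_{T_*}$.

**Proof.** The relative entropy between Bernoulli laws with logits $y$ and $y'$ is a Bregman divergence of $\log(1+e^y)$. It is therefore at most $(y-y')^2/8$. By the chain rule, the relative entropy of the stopped histories is at most $1/8$. Pinsker's inequality gives the claim. ∎

**Lemma 2 (Abbasi-Yadkori et al., 2011, Lemma 11).** If $f_t\in\mathbb R^n$, $\|f_t\|_2\le1$ and $\Lambda_t=I+\sum_{s<t}f_sf_s^\top$, then
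$$\sum_{t\le T}\|f_t\|^2_{\Lambda_t^{-1}}\le2n\log(1+T/n).$$

**Lemma 3 (Mattila, 1995, Theorem 2.12).** Let $\chi$ be a finite Borel measure on $\mathbb R$. For $\chi$-almost every $u$, the ratio $2h/\chi([u-h,u+h])$ has a finite limit as $h\downarrow0$. In particular, $\chi$ has positive lower density at such $u$, meaning that $\liminf_{h\downarrow0}\chi([u-h,u+h])/h>0$.

**Lemma 4 (Carbery & Wright, 2001).** For a ball $\mathcal B\subset\mathbb R^r$ and $k\ge1$, there is a constant $C$ with the following property. Every polynomial $U$ of degree at most $k$ with $\|U\|_{L^2(\mathcal B)}=1$ satisfies
$$\operatorname{vol}\{x\in\mathcal B:|U(x)|\le h\}\le Ch^{1/k}\qquad\text{for all }h>0.$$
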